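# The cost of fixing a constraint representation in advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounds propagation solver can be strengthened by substituting two variable equations into its linear constraints as they are discovered. We ask whether a well chosen fixed representation, with auxiliary variables, could achieve the same effect. For substitutions with unit coefficients and constraints of at most $k$ terms it can, at a size polynomial in the input and in $2^k$. For long constraints an exponential cost is unavoidable. We give a system with one equation of $2n$ terms, and a family of domains, each of which substitution refutes in $2n+1$ steps. Bounds propagation on any one linear representation needs size or number of steps $2^{n^{\Omega(1)}}$ on this family. The auxiliary variables may have arbitrarily large ranges, and the solver may use any backtracking search that branches on bounds, without nogood learning. The same holds for a solver that does substitute, if its constraints are split into pieces of bounded length.

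**Keywords:** bounds propagation, substitution, linear integer constraints, decompositions, lower bounds

## 1. Introduction

What a propagation solver deduces depends on how its constraints are written. Harvey and Stuckey [7] showed that splitting a linear constraint by naming a subterm leaves propagation unchanged, and that substituting with a two variable equation never weakens it. They built a solver that substitutes during execution. They also observed that splitting can destroy the benefit of a later substitution, and so kept their constraints whole.

For example, take $x_1+x_2-y_1-y_2=1$ over the range $[0..9]$, split as
$$u=x_1-y_1\ \wedge\ v=x_2-y_2\ \wedge\ u+v=1.$$
If the solver later learns that $x_1=y_1$ and $x_2=y_2$, substitution detects failure in either form. If it learns that $x_1=y_2$ and $x_2=y_1$, failure is detected only in the unsplit form. A modeller could repair this by including both splittings, and with enough redundant constraints could dispense with substitution altogether. So is it ever *necessary* to change the representation during execution, or is there always a small representation that anticipates every substitution?

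The closest positive results concern parity constraints. Laitinen, Junttila and Niemelä simulate substitution on short parity constraints by unit propagation [9]. They also simulate it by resolution, with an overhead exponential in the constraint length [10]. The closest negative results concern complete propagators. Bessiere, Katsirelos, Narodytska and Walsh [2] relate clausal decompositions to monotone circuits, and deduce that domain consistency for `alldifferent` has no polynomial size decomposition. Gwynne and Kullmann [6] treat systems of parity constraints in a similar way. The argument of [2] concerns propagation without search over explicitly listed domains, and its authors name large domains represented by bounds as the next case to study.

We obtain the following results.

- For constraints of at most $k$ terms, substitution with unit coefficients can be compiled into a fixed linear representation, of size polynomial in the input and in $2^k$ (Theorem 1).
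- There is a system with one equation of $2n$ terms on which bounds propagation, with any fixed linear representation, needs size or number of steps $2^{n^{1/3-o(1)}}$ to match substitution. With backtracking search on bounds it still needs $2^{n^{1/8-o(1)}}$. There is no restriction on the ranges of auxiliary variables (Corollary 1(a)).
- The same bounds hold for a solver that substitutes with arbitrary two variable equations, if its representation has constraints of bounded length (Corollary 1(b)).

Thus the two design decisions of [7], to substitute and not to split, are exponentially stronger together than either is alone.

Section 2 defines the solvers. Section 3 constructs the fixed representation, Section 4 gives the lower bounds, and Section 5 discusses what remains open.

## 2. Substitution Based Solving

We use the notation of [7]. A *primitive constraint* is $\sum_i a_ix_i \text{ op } d$, with integer data and $\text{op}\in\{=,\le,\ne\}$. Like terms are always collected, and the *length* is the number of variables that remain. A *linear constraint* is a conjunction of primitive constraints.

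A *domain* $D$ maps each variable to a finite range of integers; we do not model holes in ranges. A variable is *fixed* if its range is a singleton. We write $E\sqsubseteq_V D$ if $E(x)\subseteq D(x)$ for all $x\in V$. A domain with an empty range is *false*, and counts as stronger than every domain.

One step of bounds propagation with $c$ gives the domain $bc(c,D)$, as follows.

- An inequality removes from each $D(x_j)$ the values that violate $a_jx_j\le d-\sum_{i\ne j}\inf_D a_ix_i$.
- An equation acts as two inequalities.
- A disequation removes a violating endpoint of $D(x_j)$ when its other variables are fixed.
- A false constraint without variables gives a false domain.

A fixed variable propagates just as its value would [7, Lemma 4].

*Definition 1.* A *state* for a linear constraint $C$ is a domain $D$ and a substitution $\sigma$, initially the identity. A variable $y$ with $\sigma(y)=y$ is a *representative*. Every other variable $x$ is mapped to a constant or to an affine function of one representative, and $x=\sigma(x)$ is called its *link*. We write $c\sigma$ for the result of applying $\sigma$ to $c$, and clear denominators where necessary. There are three kinds of step.

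- *Propagate:* replace $D$ by $bc(c',D)$, where $c'$ is a link or is $c\sigma$ for some $c\in C$.
- *Ground:* replace a fixed representative by its value throughout $\sigma$.
- *Merge:* take an equation $c\sigma$ of length two, solve it as $y=\alpha z+\beta$, and replace $y$ by $\alpha z+\beta$ throughout $\sigma$.

The *general solver* may take all these steps. The *unit solver* merges only when $\alpha=\pm1$ and $\beta$ is an integer. The *static solver* only propagates.

The unit solver models the `edetect` solver of [7]. Any of the three can be combined with *search*, in which a branching step splits the state by imposing $u\le t-1$ on one side and $u\ge t$ on the other. A domain is *refuted* when every branch reaches a false domain. Steps are counted over all branches, and there is no restriction on how they are chosen.

We need a version of the splitting theorem [7, Theorem 2] that counts steps.

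**LEMMA 1** *Let $c\equiv\sum_{j=1}^q(b_jy_j+e_j)\text{ op }d$, where the $y_j$ with $b_j\neq0$ are distinct. Take further variables $v_j,p_j$, with $p_1$ the same as $v_1$, and the constraints*
$$v_j=b_jy_j+e_j\ \ (1\le j\le q),\qquad p_j=p_{j-1}+v_j\ \ (2\le j\le q),\qquad p_q\text{ op }d.$$
*From any $E\sqsubseteq_{vars(c)}D$, at most $4q$ propagation steps on these constraints give a domain $E'\sqsubseteq_{vars(c)}bc(c,D)$.*

**Proof:** Propagate the constraints in the order listed and then in reverse, stopping if a false domain arises. Let $\lambda_j=\inf_D(b_jy_j+e_j)$. The forward pass gives $v_j\ge\lambda_j$ and $p_j\ge\sum_{i\le j}\lambda_i$, and the corresponding upper bounds.

For an inequality the reverse pass gives $p_j\le d-\sum_{i>j}\lambda_i$ and $v_j\le d-\sum_{i\ne j}\lambda_i$. The last steps transfer these bounds to the $y_j$, which is the effect of $bc(c,D)$. If $c$ is false and has no variables, the bounds on $v_j$ are already contradictory. For an equation the same argument applies in both directions.

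A disequation has an effect only if all terms except possibly one, the $j$th, are fixed, and $d$ is an extreme value of the sum. Suppose $d=\sum_i\lambda_i$; the other case is symmetric. The forward pass ends with $p_q\ge d+1$. The other $v_i$ are fixed, so the reverse pass gives $v_j\ge\lambda_j+1$. This removes the violating endpoint, or fails if the $j$th term is also fixed. ■

## 3. A Fixed Representation for Short Constraints

We can record a link $x=\pm y+e$ without rewriting anything, by fixing a variable that stands for $x\mp y$. Variables for pairs play a similar role for parity constraints in [9]. Here we must also anticipate how coefficients combine.

Let $C$ be a linear constraint. A *signed variable* is $y$ or $-y$ for $y\in vars(C)$. For each variable $x$ and signed variable $t\ne x$, introduce a variable $\langle x-t\rangle$. Let $\langle x-x\rangle$ denote $0$. For all variables $x,y$, signed variables $t$ and signs $\tau=\pm1$, the constraint $C^*$ contains
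$$\langle x-t\rangle=x-t,\tag{1}$$
$$\langle x-\tau t\rangle=\langle x-\tau y\rangle+\tau\langle y-t\rangle.\tag{2}$$

For each primitive constraint $\sum_{i\in I}a_ix_i\text{ op }d$ of $C$, introduce a variable $v_J$ for every nonempty $J\subseteq I$. It stands for $\sum_{i\in J}a_ix_i$. Add
$$v_I\text{ op }d,\qquad v_{J\cup J'}=v_J+v_{J'}\quad(J\cap J'=\emptyset).\tag{3}$$
For each $J$, each variable $y$ and each choice of $t_i\in\{\pm y\}$, write $\sum_{i\in J}a_it_i=by$ and add
$$v_J=by+\sum_{i\in J}a_i\langle x_i-t_i\rangle.\tag{4}$$
Finally, for each $J$, each pair $y\ne z$ and each choice of $t_i\in\{\pm y,\pm z\}$ such that $\sum_{i\in J}a_it_i=b(y-\tau z)$ with $b\ne0$ and $\tau=\pm1$, add
$$v_J=b\langle y-\tau z\rangle+\sum_{i\in J}a_i\langle x_i-t_i\rangle.\tag{5}$$

These constraints force each new variable to equal the linear form it stands for. Apart from $v_I\text{ op }d$, they are identities between those forms. Hence the solutions of $C^*$ correspond one to one with those of $C$. Given $D$, let $D^*$ extend it by giving each new variable a range that contains all values of its form on $D$.

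The next theorem shows that $C^*$, which does not depend on $D$, reproduces every run of the unit solver.

**THEOREM 1** *Let $C$ have $\nu$ variables and $m$ primitive constraints, of lengths between $1$ and $k$. Then $C^*$ has $O(\nu^3+m\nu^25^k)$ variables and primitive constraints. If the unit solver on $C$ takes $D$ to $D_1$ in $s$ steps, then the static solver on $C^*$ can take $D^*$ to a domain $E\sqsubseteq_{vars(C)}D_1$ in $O(s(\nu+k))$ steps.*

**Proof:** There are $O(\nu^3)$ constraints (1) and (2). Each primitive constraint contributes $O(3^k)$, $O(\nu3^k)$ and $O(\nu^25^k)$ constraints of the forms (3), (4) and (5) respectively. This gives the size.

We follow the run, and may stop if $E$ becomes false. If the current state is $(D,\sigma)$, we maintain that

- $E\sqsubseteq_{vars(C)}D$;
- $E(x)=\{e\}$ for each link $x=e$; and
- $E(\langle x-t\rangle)=\{e\}$ for each link $x=t+e$.

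These conditions hold initially. Propagating a link $x=t+e$ is simulated by (1), and propagating a link $x=e$ requires nothing. When $y$ is grounded it is already fixed in $E$, and (1) fixes each variable linked to it.

Now consider propagating $c\sigma$. Partition the index set $I$ of $c$ into blocks $J_1,\dots,J_q$. Indices whose variables have the same representative form one block, and each index with $\sigma(x_i)$ constant forms a block of its own. In the first case choose $t_i$ to be the signed variable in $\sigma(x_i)$, and in the second choose $t_i=x_i$. By the invariant, the resulting instance of (4) acts as $v_{J_j}=b_jy_j+e_j$, where
$$c\sigma\equiv\sum_j(b_jy_j+e_j)\text{ op }d$$
and $b_j=0$ for the constant blocks. Lemma 1 applies, using (3) and $p_j=v_{J_1\cup\dots\cup J_j}$.

Finally consider a merge with $c\sigma\equiv b(y-\tau z)=be$. Let $J$ be the union of the blocks of $y$ and $z$. Every other block has $b_j=0$, so (4) fixes its variable $v_{J_j}$. Then (3) fixes $v_I$, fixes $v_{I\setminus J}$ if $J\neq I$, and hence fixes $v_J$. The appropriate instance of (5) now acts as $b\langle y-\tau z\rangle=be$, and so records the link of $y$. One instance of (2) records the new link of each variable previously linked to $y$.

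Each case takes $O(\nu+k)$ steps. ■

**EXAMPLE 1** Let $C\equiv X+Y=Z\wedge X-Y=U$, with $X,Y\in[0..5]$, $Z\in[1..9]$ and $U=0$. The static solver on $C$ deduces nothing. On $C^*$ it fixes $\langle X-Y\rangle$ to $0$ through (5). By (4), the variable for $X+Y$ equals $2Y+\langle X-Y\rangle$. Propagation therefore gives $Y\in[1..4]$ and $Z\in[2..8]$, just as substitution does. □

## 4. Lower Bounds for Long Constraints

The factor exponential in $k$ cannot be replaced by a polynomial. To see this, let $C_n$ be the constraint
$$\sum_{i=1}^n x_i-\sum_{j=1}^n y_j=1\quad\wedge\quad\bigwedge_{i,j}\ x_i-y_j-z_{ij}=0.$$
Let $D_n$ give each $x_i$ and $y_j$ the range $[0..1]$, and each $z_{ij}$ the range $[-1..1]$. Let $S$ be the set of solutions in $D_n$. We view $S$ as a subset of $\{0,1\}^{2n}$ through the values of $x$ and $y$.

A *matching* is a set of edges $(i,j)$, no two of which have the same $i$ or the same $j$. It is *perfect* if it has $n$ edges. For a domain $D$ and a perfect matching $M$, let $D[M]$ be $D$ with $z_{ij}$ fixed to $0$ for all $(i,j)\in M$.

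**PROPOSITION 1** *For every perfect matching $M$, the unit solver on $C_n$ refutes $D_n[M]$ in $2n+1$ steps without search.*

**Proof:** For each $(i,j)\in M$, ground $z_{ij}$ and merge $y_j$ with $x_i$. The long equation becomes $0=1$. ■

*Definition 2.* A *representation* of $C_n$ is a constraint $C'$ over integer variables that include those of $C_n$, together with a domain $D'$ extending $D_n$, such that every member of $S$ extends to a solution of $C'$ in $D'$.

The representation is chosen before $M$ is known, as it would be if the $z_{ij}$ were fixed by search or by other constraints. Fix one extension of each member of $S$. Every variable of $C'$ is then an integer function on $S$.

### 4.1. Refutations

We prove the lower bound for a system of inference that ignores the details of the solver. A *fact* is a bound $u\ge t$ or $u\le t$, or an equation $au+bv=e$. Here $u,v$ are distinct variables of $C'$, the constants are integers, and $(a,b)\ne(0,0)$. We identify a fact with the subset of $S$ on which it holds.

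*Definition 3.* An *$r$-refutation* of a set $\Gamma$ of facts is a finite rooted tree whose edges are labelled by facts. The facts *available* at a node are those of $\Gamma$ and those on the path from the root. Each node is one of the following.

- An *inference* has one outgoing edge, whose label is implied on $S$ by at most $r$ available facts.
- A *branch* has two outgoing edges, labelled $u\le t-1$ and $u\ge t$.
- A *leaf* has an available fact that is false throughout $S$.

The *size* is the number of nodes.

We measure the amount of search by the *rank* of the tree [4]. A leaf has rank $0$, and an inference has the rank of its child. A branch whose children have ranks $a\ge b$ has rank $\max\{a,b+1\}$. A tree of rank $h$ has at least $2^h$ leaves. All logarithms are to base 2.

Let $\Gamma_M=\{z_{ij}=0\mid(i,j)\in M\}$. The following lemma turns runs of a solver into refutations.

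**LEMMA 2** *Let $(C',D')$ be a linear representation with $N$ variables and lengths at most $k$, where $k\geq2$. If the general solver with search refutes $D'[M]$ in $s\geq1$ steps, then $\Gamma_M$ has a $3k$-refutation of size $O(sN)$. Without search, the refutation has rank $0$.*

**Proof:** We keep all current bounds and links available. Each initial bound holds on $S$ or follows from one fact of $\Gamma_M$.

Every $c\in C'$ holds on $S$, so $c\sigma$ follows from at most $k$ links. A bound propagated from $c\sigma$ follows from these links and at most $2k$ bounds. A bound propagated from a link needs at most five premises. After a ground step, each new link follows from two bounds and at most one old link. After a merge, it follows from at most $k+1$ old links.

Thus each step adds $O(N)$ facts, and branching steps become branches. At a failure we infer $x_1\ge2$, from two contradictory bounds or from at most $k$ links. ■

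### 4.2. Critical Matchings

Our plan is to show that, for most $M$, each derived fact follows from a few edges of $M$ once a small part of $S$ is discarded. This is the idea of Razborov's approximation method [13], which Pudlák [12] extended to real valued gates. Cavalar et al. [3] used it, with a sunflower lemma for matchings, to prove a $2^{n^{1/3-o(1)}}$ bound on monotone Boolean circuits for perfect matching. Better exponents are now known for such circuits (see the bound used in [8]), and we claim no improvement there.

For a static solver with small ranges and no search, a lower bound could be obtained by combining [2] and [3]. The work below is needed to allow arbitrary ranges, derived equations and search.

Let $\mu$ be the uniform probability measure on $\{0,1\}^{2n}$. For a matching $T$, let $[T]$ be the set of points with $x_i=y_j$ for all $(i,j)\in T$. Following the sunflower literature [1], call a nonempty family of matchings *$\kappa$-spread* if each set $J$ of edges lies in at most a fraction $\kappa^{-|J|}$ of its members.

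The next lemma is an averaged form of the sunflower lemma of [3]. Its proof adapts the use of hypercontractivity for random matchings in [5]. We use Bonami's inequality [11, Theorem 9.21]: a multilinear polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_L\le(L-1)^{d/2}\|f\|_2$ for all real $L\ge2$.

**LEMMA 3** *Let $\mathcal G$ be a $\kappa$-spread family of matchings with $m\geq1$ edges each, where $L\ge2$ and $\kappa\ge25mL^2$. If $\mu(A)\ge2^{-L}$, then the average of $\mu(A\cap[T])$ over $T\in\mathcal G$ is at least $2^{-m-1}\mu(A)$.*

**Proof:** Let $f$ be the average over $T\in\mathcal G$ of
$$2^m\mathbf 1_{[T]}=\prod_{(i,j)\in T}\bigl(1+(-1)^{x_i}(-1)^{y_j}\bigr).$$
Write $f=1+f_1+\dots+f_m$, where $f_q$ is homogeneous of degree $2q$ in the signs. The coefficients of $f_q$ are nonnegative and sum to $\binom mq$. Each is at most $q!\,\kappa^{-q}$, since at most $q!$ matchings give the same monomial. Hence $\|f_q\|_2^2\le(m/\kappa)^q$, and Bonami's inequality gives
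$$\|f-1\|_L\le\sum_{q\ge1}\bigl(L\sqrt{m/\kappa}\bigr)^q\le\sum_{q\ge1}5^{-q}=\tfrac14 .$$
By Hölder's inequality,
$$\mathbb E[f\mathbf 1_A]\ge\mu(A)-\tfrac14\mu(A)^{1-1/L}\ge\tfrac12\mu(A).\qquad ■$$

We divide the facts into *types*: the lower bounds on a given variable, the upper bounds on a given variable, and the equations on a given pair of variables. With $N\geq3$ variables there are at most $N^2$ types.

*Definition 4.* Fix $\Omega\subseteq S$, $\varepsilon>0$ and a positive integer $W$. A matching $T$ *nearly implies* a fact $H$ on $\Omega$ if
$$\mu\bigl((\Omega\cap[T])\setminus H\bigr)<\varepsilon\,8^{-|T|}.$$
It is *critical* for $H$ if in addition $|T|\le W$ and no proper subset of $T$ nearly implies $H$.

A type may contain exponentially many different facts, so we cannot treat them one at a time. The next lemma counts critical matchings for a whole type at once.

**LEMMA 4** *Suppose $L\ge2$, $\varepsilon8^{-W}\ge2^{-L}$ and $\kappa\ge25WL^2$. For each type and each $\ell$, at most $(64\kappa)^\ell$ matchings with $\ell$ edges are critical for some fact of that type.*

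**Proof:** We may assume $1\le\ell\le W$. Let $\mathcal F$ be the family of these matchings. For each $T\in\mathcal F$, choose a fact $H_T$ of the type for which $T$ is critical. If all members of $\mathcal G\subseteq\mathcal F$ contain $K$, give the pair $(\mathcal G,K)$ the *weight* $|\mathcal G|\kappa^{|K|-\ell}$.

We describe a reduction that applies to any pair of weight greater than $1$. Choose $K'\supseteq K$ to maximize $|\mathcal G'|\kappa^{|K'|}$, where $\mathcal G'=\{T\in\mathcal G\mid K'\subseteq T\}$. The weight does not decrease, so $\mathcal G'$ is nonempty and $m=\ell-|K'|\ge1$. By maximality, $\{T\setminus K'\mid T\in\mathcal G'\}$ is $\kappa$-spread.

Pick any $T_0\in\mathcal G'$, and let $A=(\Omega\cap[K'])\setminus H_{T_0}$. Since $K'$ is a proper subset of $T_0$,
$$\mu(A)\ge\varepsilon8^{-|K'|}\ge2^{-L}.$$
As $A\subseteq[K']$, Lemma 3 shows that the average of $\mu(A\cap[T])$ over $\mathcal G'$ is at least $2^{-m-1}\mu(A)$. For each $T\in\mathcal G'$ we also have
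$$\mu\bigl((A\cap[T])\setminus H_T\bigr)<\varepsilon8^{-\ell}\le8^{-m}\mu(A).$$
So the average of $\mu(A\cap H_T)$ is at least $(2^{-m-1}-8^{-m})\mu(A)\ge8^{-\ell}\mu(A)$.

Hence some point $\theta$ violates $H_{T_0}$ but satisfies $H_T$ for at least a fraction $8^{-\ell}$ of the $T\in\mathcal G'$. Keep just these $T$, paired with $K'$. The new family is nonempty, and the weight has fallen by a factor of at most $8^\ell$.

Suppose now that $|\mathcal F|>(64\kappa)^\ell$. Starting from $(\mathcal F,\emptyset)$, we can perform the reduction three times.

If the type consists of bounds, its facts are nested. Choose $T_0$ in the first reduction so that $H_{T_0}$ is weakest. Then $\theta$ violates $H_T$ for every $T\in\mathcal G'$, a contradiction.

If the type consists of equations on $u,v$, each $H_T$ describes a line in the plane. Let $P_1,P_2,P_3$ be the values of $(u,v)$ at the three points $\theta$. After the first reduction, all remaining lines pass through $P_1$. The point $P_2$ misses one of them, so $P_2\ne P_1$. After the second reduction, every remaining line is therefore the line $P_1P_2$. But $P_3$ misses one of these lines and lies on one of them, a contradiction. ■

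### 4.3. The Separation

We can now bound the size, rank and number of premises of a refutation together.

**THEOREM 2** *There is an absolute constant $\gamma>0$ with the following property. Let $n,r\ge2$, and fix a representation of $C_n$ with $N$ variables. If $\Gamma_M$ has an $r$-refutation of size at most $s$ and rank at most $h$ for at least half of the perfect matchings $M$, then*
$$r^3(h+1)^5\log^3(sN)\log^2n\ \ge\ \gamma n.$$

**Proof:** Given in the appendix. ■

The consequence for solvers should be compared with the $2n+1$ steps of Proposition 1.

**COROLLARY 1** *Let $(C',D')$ be a linear representation of $C_n$ with at most $N$ variables and at most $N$ primitive constraints. Suppose a solver with search refutes $D'[M]$ in at most $s$ steps, for at least half of the perfect matchings $M$.*

*(a) For the static solver, with constraints of any length,*
$$\log(sN)=\Omega\bigl((n/\log^2n)^{1/8}\bigr).$$

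*(b) For the general solver, with constraints of length at most $k$, where $k\ge2$,*
$$\log(sN)=\Omega\bigl((n/(k^3\log^2n))^{1/8}\bigr).$$

*In both cases the exponent $1/8$ becomes $1/3$ if no search is used.*

**Proof:** For (b), combine Lemma 2 with Theorem 2. The rank is $O(\log(sN))$, and is $0$ without search.

For (a), split every primitive constraint as in Lemma 1, giving the new variables ranges wide enough to retain all solutions. The result is a representation with $O(N^2)$ variables and lengths at most $3$. By Lemma 1 the same branchings refute the same domains in $O(sN)$ steps. Now apply (b). ■

**EXAMPLE 2** Unit propagation on clauses is bounds propagation on inequalities over $[0..1]$. So part (a) covers every clausal encoding of $C_n$, including adders, sorting networks and decision diagrams, under backtracking search with any heuristic. By part (b), a substituting solver that achieves polynomial $N$ and $s$ must keep a constraint of length $n^{1/3-o(1)}$. □

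## 5. Conclusion

Whether unit substitution can be compiled away depends on the length of the constraints. For systems with $\nu$ variables and lengths $O(\log\nu)$, Theorem 1 does so with polynomial overhead. For lengths up to $\log^9\nu$ this is impossible in general, even with search: pad $C_n$, where $n=\lfloor\frac12\log^9\nu\rfloor$, with unused variables and apply Corollary 1(a). The loss from splitting observed in [7] therefore cannot be repaired by a cleverer splitting or by polynomially many redundant constraints.

Some questions remain. Without search, the cost of simulating substitution at length $k$ lies between $2^{k^{1/3-o(1)}}$ and $2^{O(k)}$, up to polynomial factors, and we have not closed this gap. Our lower bounds limit size and number of steps together, so they do not exclude a small representation that converges extremely slowly. They do not cover nogood learning. Finally, Theorem 1 concerns unit substitutions only, and we do not know whether arbitrary two variable substitutions on short constraints can be compiled with polynomial overhead.

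## Appendix

This appendix contains the proof deferred from Section 4.3.

**THEOREM 2** *There is an absolute constant $\gamma>0$ with the following property. Let $n,r\ge2$, and fix a representation of $C_n$ with $N$ variables. If $\Gamma_M$ has an $r$-refutation of size at most $s$ and rank at most $h$ for at least half of the perfect matchings $M$, then*
$$r^3(h+1)^5\log^3(sN)\log^2n\ \ge\ \gamma n.$$

**Proof:** Set
$$B=3sN^2,\qquad w=\lceil(h+1)\log B\rceil+2,\qquad W=rw,$$
$$Q=(256n^2)^w,\qquad L=(h+1)\log Q+3W,\qquad \varepsilon_g=Q^{g-h-1}\quad(0\le g\le h+1).$$
Then $w=O((h+1)\log(sN))$ and $L=O(r(h+1)w\log n)$. It therefore suffices to prove that $6400\,WL^2>n$.

Suppose instead that $6400\,WL^2\le n$. Then Lemma 4 applies with $\kappa=n/256$ and any $\varepsilon=\varepsilon_g$. We also have $hw+W\le L\le n/2$.

Say that a perfect matching $M$ *forces* a fact $H$ on $\Omega\subseteq S$ if $\Omega\cap[T]\subseteq H$ for some $T\subseteq M$ with $|T|\le w$. A fact forced on $\Omega$ is forced on every subset of $\Omega$. We prove the following claim by induction on $g$, for $0\le g\le h$.

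*Claim.* Let $K$ be a matching with $|K|\le(h-g)w$, and let $\Omega\subseteq S\cap[K]$. All but a fraction $B^{g+1}2^{-w}$ of the perfect matchings $M\supseteq K$ have the following property. If some set of facts, each forced by $M$ on $\Omega$, has an $r$-refutation of size at most $s$ and rank at most $g$, then
$$\mu(\Omega\cap[T])<64^{-w}\varepsilon_{g+1}\quad\text{for some }T\subseteq M\text{ with }|T|\le w.\tag{A.1}$$

In Parts A to C we fix $g$, $K$ and $\Omega$, and use Definition 4 with $\varepsilon=\varepsilon_g$.

**Part A. Discarding solutions.**

Let $\Omega_0=\Omega$. Obtain $\Omega_{i+1}$ from $\Omega_i$ by removing every set $(\Omega_i\cap[T])\setminus H$ such that $|T|\le w$ and $T$ nearly implies $H$ on $\Omega_i$. These sets do not depend on $M$.

Fix $T$ and a type. The union of the sets removed for them is the union of at most three of those sets. For bounds this holds because they are nested subsets of a finite set. For equations it holds because any intersection of lines in the plane is the intersection of at most three of them.

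There are at most $(2n^2)^w$ choices of $T$ and at most $N^2$ types. Hence, for $i\le s$,
$$\mu(\Omega\setminus\Omega_i)\le B(2n^2)^w\varepsilon_g<(4n^2)^w\varepsilon_g=64^{-w}\varepsilon_{g+1}.\tag{A.2}$$

**Part B. Discarding matchings.**

Let $M$ be a uniformly random perfect matching containing $K$. A critical matching on $\Omega_i$ contains no edge of $K$. Indeed, deleting such an edge leaves $\Omega_i\cap[T]$ unchanged and raises the threshold in Definition 4.

A critical matching with $\ell$ edges therefore lies in $M$ with probability at most
$$\frac{(n-|K|-\ell)!}{(n-|K|)!}\le(2/n)^\ell.$$
By Lemma 4, for each $i$ and each type,
$$\sum_{T\text{ critical},\ |T|=\ell}\Pr[T\subseteq M]\ \le\ (n/4)^\ell(2/n)^\ell=2^{-\ell}.\tag{A.3}$$

First, discard $M$ if it contains a matching with more than $w$ edges that is critical on some $\Omega_i$, $i<s$. By (A.3), this has probability at most $sN^22^{-w}$.

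Second, suppose $g\ge1$. Regard upper bounds on a variable as lower bounds on its negation. Consider each $i<s$, each signed variable $u$, and each matching $T$ such that

- $|T|\le w$ and $K\cup T$ is a matching;
- $T$ is critical on $\Omega_i$ for a lower bound on $u$; and
- there is a largest integer $v$ for which $T$ nearly implies $u\ge v$ on $\Omega_i$.

Define
$$\Omega(i,u,T)=\Omega_i\cap[T]\cap\{u\le v\}.\tag{A.4}$$
Apply the claim for $g-1$ to $K\cup T$ and $\Omega(i,u,T)$, and discard its exceptional matchings. They form a fraction at most $B^g2^{-w}$ of the perfect matchings containing $K\cup T$. By (A.3), the total probability discarded in this way is at most
$$sN^2\sum_{\ell\ge0}2^{-\ell}B^g2^{-w}=2sN^2B^g2^{-w}.$$

Altogether we discard a fraction at most $B^{g+1}2^{-w}$.

**Part C. Following a refutation.**

Fix a remaining $M$ and a refutation as in the claim. We will use the following observation, valid for $i<s$.

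$(*)$ If a subset of $M$ with at most $W$ edges nearly implies $H$ on $\Omega_i$, then some $T\subseteq M$ with $|T|\le w$ is critical for $H$ on $\Omega_i$, and $M$ forces $H$ on $\Omega_{i+1}$.

To see this, take a minimal subset $T$ of the given set that nearly implies $H$. It is critical, so $|T|\le w$ by Part B. Then $\Omega_{i+1}\cap[T]\subseteq H$ by Part A.

Walk from the root to a leaf, always choosing a child of greatest rank. Every child not chosen has rank at most $g-1$, and if $g=0$ there are no branches. We show that all facts available at depth $i$ on this walk are forced by $M$ on $\Omega_i$. For $i=0$ this is the hypothesis. For the inductive step we need only consider the label of the next edge.

Suppose the node at depth $i$ is an inference with conclusion $H$. Let $T$ be the union of the matchings that force its premises. Then $T\subseteq M$, $|T|\le rw=W$ and $\Omega_i\cap[T]\subseteq H$. By $(*)$, $M$ forces $H$ on $\Omega_{i+1}$.

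Suppose the node is a branch. Write the label of the chosen edge as $u\ge t$, for a signed variable $u$. The other label is $u\le t-1$. Let $v$ be the largest integer at most $t$ such that $u\ge v$ is nearly implied on $\Omega_i$ by a subset of $M$ with at most $W$ edges. Such an integer exists because $S$ is finite. If $v=t$, then $(*)$ completes the step.

We show that $v<t$ is impossible. By $(*)$, some $T\subseteq M$ with $|T|\le w$ is critical for $u\ge v$. If $v<t$, then $T$ does not nearly imply $u\ge v+1$. So $v$ is the integer used in (A.4) to define $\Omega'=\Omega(i,u,T)$.

Every fact available at the other child is forced by $M$ on $\Omega'$. The earlier facts are forced because $\Omega'\subseteq\Omega_i$, and $u\le t-1$ holds throughout $\Omega'$. The subtree at that child refutes these facts and has rank at most $g-1$. Since $M$ was not discarded, the claim for $g-1$ gives $T'\subseteq M$ with $|T'|\le w$ and
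$$\mu\bigl(\Omega_i\cap[T\cup T']\cap\{u\le v\}\bigr)=\mu(\Omega'\cap[T'])<64^{-w}\varepsilon_g\le\varepsilon_g8^{-|T\cup T'|}.$$
Thus $T\cup T'$, which has at most $2w\le W$ edges, nearly implies $u\ge v+1$ on $\Omega_i$. This contradicts the choice of $v$.

The walk ends at a leaf of depth $i<s$, where a false fact is forced. So $\Omega_i\cap[T]=\emptyset$ for some $T\subseteq M$ with $|T|\le w$. Now (A.2) gives (A.1), and the claim is proved.

**Part D. The contradiction.**

Apply the claim with $g=h$, $K=\emptyset$ and $\Omega=S$. At most a quarter of the perfect matchings are exceptional, so some $M$ that is not exceptional has a refutation as in the theorem. Each fact of $\Gamma_M$ is forced by a single edge of $M$. Since $\varepsilon_{h+1}=1$, we obtain a matching $T$ with $|T|\le w$ and $\mu(S\cap[T])<64^{-w}$.

On the other hand, let $m=n-|T|\ge1$. The matched variables cancel in the long equation, so
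$$\mu(S\cap[T])=2^{-|T|}\binom{2m}{m+1}4^{-m}\ \ge\ \frac{2^{-w}}{4m+2}\ \ge\ \frac{2^{-w}}{6n}\ \ge\ 4^{-w},$$
where the last step uses $2^w\ge4B\ge6n$. This is the required contradiction. ■
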